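# Strength of projected connections in partially observed neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike train recordings cover a small part of a network, and a path through unrecorded neurons can be mistaken for a synapse. Brochini, Galves, Hodara, Ost and Pouzat met such *projected connections* when they applied the graph estimator of Duarte et al. to simulated Galves–Löcherbach networks. We ask how strong these connections are, and whether the threshold of the estimator can remove them. For weak leaky synapses it can. Our main result concerns a neuron without leakage whose unrecorded inputs are inhibitory and at least balanced by recorded excitation. Under a mild bound on the spike probabilities, every projected connection to it generically has the largest possible sensitivity, however long and weak the hidden path. The cause is a first-order phase transition in the conditional law of the unrecorded neurons. We also find the generic limit of the estimator in leaky networks when the threshold vanishes. It is either the true neighborhood or all recorded neurons of a connected component. This determines when estimation on triplets succeeds.

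**keywords:** interaction graph, hidden neurons, chains with memory of variable length, phase transition, spike train

## 1. Introduction

An electrode array records few of the neurons that drive the cells it sees. Sometimes a whole cell type is missing, as with the inhibitory local neurons of the locust antennal lobe. To interpret an estimated interaction graph, one must know what these neurons do to the estimator.

In the model of Galves and Löcherbach [3], the probability that a neuron spikes depends on the input received since its last spike. Duarte et al. [2] declare $j$ presynaptic to $i$ when a change in the activity of $j$ moves the empirical spiking probability of $i$ by more than a threshold. They prove consistency when all presynaptic neurons are recorded. Their bound for partial observation has a term that grows with the sample size, so it gives no limit for a fixed recorded set.

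Brochini et al. [1] showed that a truncated version of this estimator does not connect neurons in different components of the network. In simulations they found projected connections, and they proposed to detect them by running the estimator on all triplets of neurons. Later work in continuous time identifies synapses from pairs of neurons with different statistics, based on short time windows [4, 5]. Brinkman et al. [6] expanded the effective interactions of nonlinear Hawkes networks over hidden paths. To our knowledge, the limit of the original estimator in the presence of hidden input has not been determined.

A long path of weak synapses should seemingly produce a weak connection, which a threshold would remove. We show that this depends on leakage and can fail completely. We also determine which connections have nonzero strength.

Section 2 defines the model and the estimator. Sections 3 and 4 describe the results for fixed and vanishing thresholds, and Section 5 discusses them. Precise statements and proofs are in Appendix A.

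## 2. Statistical model selection

### 2.1. The stochastic model

Let $I$ be a finite set of neurons and $E$ a set of arrows without loops. Write $V_i=\{k: k\to i\in E\}$. Each arrow has a weight $W_{k\to i}\ne0$ and a strictly positive leakage function $(g_{k\to i}(n))_{n\ge0}$. A zero weight means that the arrow is absent. With $X_t(i)=1$ when $i$ spikes at time $t$, and $0$ otherwise, the potential of $i$ is

$$U_t(i)=\sum_{k\in V_i}\sum_{r\le t}W_{k\to i}X_r(k)\,g_{k\to i}(t-r)\prod_{s=r}^t\bigl(1-X_s(i)\bigr).\tag{1}$$

Given the past, the neurons spike independently at time $t+1$ with probabilities $\varphi_i(U_t(i))$. The chain starts from any past in which every neuron has spiked.

This is the model of [1], except that there $g_{k\to i}$ depends only on $k$. We call a synapse *leaky* if $g_{k\to i}(n)\le C\mu^n$ for some $\mu<1$.

### 2.2. The estimator and its limit

Let $F\subset I$ be the recorded set and fix $i\in F$. A *local past* of length $\ell\ge1$ is an array $w\in\{0,1\}^{\{1,\dots,\ell\}\times(F\setminus\{i\})}$. Under the stationary law, put

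$$\mathcal E(w)=\{X_0^\ell(i)=10^\ell,\ X_1^\ell(F\setminus\{i\})=w\},\qquad p(w)=\mathbb P\bigl(X_{\ell+1}(i)=1\mid\mathcal E(w)\bigr).$$

In a sample of length $n$, let $N_n(w)$ count the occurrences of the pattern $\mathcal E(w)$, and let $\hat p_n(w)$ be the fraction followed by a spike of $i$. Fix $\xi\in(0,1/2)$ and set $\mathcal T_n=\{w:N_n(w)\ge n^{1/2+\xi}\}$.

Write $w\sim_j v$ if $w$ and $v$ have the same length and agree outside neuron $j$. The estimator of [2] is

$$\hat V^{(\varepsilon)}_{(i,n)}=\{j:\Delta_{(i,n)}(j)>\varepsilon\},\qquad \Delta_{(i,n)}(j)=\max_{w,v\in\mathcal T_n,\ w\sim_jv}|\hat p_n(w)-\hat p_n(v)|.$$

Proposition 1 shows that $\Delta_{(i,n)}(j)$ converges almost surely to the *sensitivity*

$$\Delta_i(j)=\sup_{w\sim_jv}|p(w)-p(v)|.$$

Since $p(w)$ is an average of values of $\varphi_i$, we always have $\Delta_i(j)\le\sup\varphi_i-\inf\varphi_i$.

**Definition 1.** A neuron $j\in F\setminus(V_i\cup\{i\})$ has a *projected connection* to $i$ if some directed path from $j$ to $i$ has only unrecorded intermediate neurons.

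## 3. Results on fixed thresholds

Suppose that all synapses are leaky, with weights of order $\lambda$. Then true synapses have sensitivity of order $\lambda$, and all other sensitivities are $O(\lambda^2)$ (Proposition 2). For small $\lambda$, the threshold $\lambda^{3/2}$ recovers $V_i\cap F$.

Now let $i$ integrate its input without leakage. Suppose that its unrecorded inputs are inhibitory and that its recorded excitation at least balances them. Theorem 1 states that, under a mild bound on the spike probabilities and for almost all values of the other weights,

$$\Delta_i(j)=\sup\varphi_i-\inf\varphi_i\qquad\text{for every projected connection } j\to i.$$

The rest of the graph is arbitrary, and the weights may be as small as we like. No fixed threshold then separates true synapses from projected connections. The smallest example is $j\to h\to i\leftarrow k$ with $h$ unrecorded. Its leakage functions depend only on the presynaptic neuron, as in [1].

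To see the mechanism, suppose that $i$ stays silent for a long time under recorded excitation. There are two explanations. Either the hidden inhibition was unusually strong and the potential is low, or the potential is high and $i$ failed to spike by chance. Both have exponentially small probability, and the exponents cross at a critical level of excitation. The activity of $j$ shifts this level slightly. Between the shifted and unshifted levels, $j$ alone decides which explanation prevails.

## 4. Results on vanishing thresholds

The consistency theorem of [2] uses a threshold such as $\varepsilon_n=n^{-\xi/2}$. The estimator then converges to $\{j:\Delta_i(j)>0\}$.

Let $\mathrm{An}(F)$ consist of $F$ and all neurons with a directed path to $F$. Let $C_i$ be the component of $i$ in the graph induced on $\mathrm{An}(F)$, ignoring orientations. Suppose that all synapses are leaky and, as in [1], that every neuron has a presynaptic neuron. Theorem 2 states that generically there are only two outcomes.

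- If $V_i\subset F$, the limit is $V_i$.
- If $V_i\not\subset F$, the limit is $(C_i\cap F)\setminus\{i\}$.

So one missing presynaptic neuron connects the whole recorded component to $i$, including neurons that are only downstream of $i$. Conversely, one absent connection within the component certifies that $i$ has no hidden input.

The procedure of [1] on subsets of size $m$ keeps $j\to i$ if it is found in every $m$-subset of $F$ containing $i$ and $j$. In a strongly connected network, it removes false connections to $i$ only when $V_i\subset F$ and $m\ge|V_i|+2$ (Corollary 1). With a vanishing threshold, triplets therefore help only neurons with a single input.

## 5. Discussion

The principle that a phase transition among hidden variables makes observed conditional probabilities singular is familiar from van Enter, Fernández and Sokal [7]. Versions for chains with infinite memory and for filters appear in [8, 9]. In Theorem 1 it occurs in a finite network that regenerates at a positive rate. The only long-range interaction comes from conditioning on the silence of one neuron.

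Theorem 2 is a faithfulness statement. Graphical criteria are known when the entire observed past is given [10], whereas the estimator looks back only to the last spike. Deducing generic dependence from one example is classical [11, 12]. The example must belong to the model, however, and sharing parameters across time is a known obstacle [13]. We construct it by the linked-cluster method [14].

The results are asymptotic. Theorem 1 uses long and rare local pasts, and we do not claim that the effect is visible at the sample sizes of [1]. It does show that admitting ever longer pasts can make the estimator worse. The pruning of [1] does not change the limits, because no connection remains inconclusive in large samples. The proofs require analytic rate functions, which excludes the piecewise linear rate simulated in [1].

## Appendix A. Theoretical results

The following assumption is in force throughout.

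**Assumption 1.** Each $\varphi_k$ is real analytic, with $\varphi_k'>0$ and $0<p_*\le\varphi_k\le p^*<1$.

Put $q_k=\varphi_k(0)$ and $\delta=p_*^{|I|}$. Construct the chain from independent uniform variables, one per neuron and time. With probability $\delta$, all the variables at a given time lie below $p_*$. All neurons then spike, and any two chains driven by the same variables agree from then on. This gives a unique stationary law, approached geometrically from every initial past.

### A.1. Convergence of the estimator

**Proposition 1.** Almost surely, $\Delta_{(i,n)}(j)\to\Delta_i(j)$. For $\varepsilon_n=n^{-\xi/2}$, almost surely $\hat V^{(\varepsilon_n)}_{(i,n)}=\{j:\Delta_i(j)>0\}$ for all large $n$.

*Proof.* For $c$ large, the probability that $i$ is silent for $c\log n$ consecutive steps of the sample is at most $n^{-2}$. So only the polynomially many local pasts of length $\ell\le c\log n$ matter.

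The variable $D(w)=N_n(w)(\hat p_n(w)-p(w))$ is a sum of bounded terms. Each depends on $\ell+2$ consecutive configurations and has stationary mean zero. By the coupling above, $\mathbb ED(w)$ and the increments of the Doob martingale of $D(w)$ are $O(\ell+1/\delta)$. Azuma's inequality gives, for large $n$,

$$\mathbb P\bigl(|D(w)|>\sqrt n\log^2n\bigr)\le 2e^{-c'\log^2n}.$$

By Borel–Cantelli, eventually $|\hat p_n-p|\le n^{-\xi}\log^2n$ on $\mathcal T_n$. Hence $\Delta_{(i,n)}(j)\le\Delta_i(j)+2n^{-\xi}\log^2n$.

Each fixed $w$ has positive limiting frequency, so it eventually belongs to $\mathcal T_n$. Thus $\liminf\Delta_{(i,n)}(j)\ge\Delta_i(j)$. Both claims follow. ∎

### A.2. Results for weak leaky synapses

**Proposition 2.** Suppose that all synapses are leaky, and let $\lambda=\max|W_{k\to k'}|\le1$. With a constant independent of $W$ and $F$,

$$\Delta_i(j)=\varphi_i'(0)\,|W_{j\to i}|\sum_{n\ge0}g_{j\to i}(n)+O(\lambda^2),$$

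where the first term is zero if $j\notin V_i$.

*Proof.* All potentials are $O(\lambda)$. Flipping one variable $X_s(h)$ changes each potential at time $t\ge s$ by $O(\lambda\mu^{t-s})$, including the effect of the reset. Multiplying transition probabilities shows that, given all other variables up to time $\ell$, we have $X_s(h)=1$ with probability $q_h+O(\lambda)$. For $h\notin F$, the same therefore holds given $\mathcal E(w)$.

Taylor's formula applied to $p(w)=\mathbb E[\varphi_i(U_\ell(i))\mid\mathcal E(w)]$ now gives, uniformly in $w$,

$$p(w)=q_i+\varphi_i'(0)\sum_{k\in V_i}W_{k\to i}\sum_{s=1}^\ell g_{k\to i}(\ell-s)\,\bar w_s(k)+O(\lambda^2).$$

Here $\bar w_s(k)$ is $w_s(k)$ for $k\in F$ and $q_k$ otherwise. Take differences, and then the supremum over $w\sim_jv$. ∎

### A.3. Results for a neuron without leakage

Write $K=V_i\cap F$, $H=V_i\setminus F$, $\varphi_-=\inf\varphi_i$ and $\varphi_+=\sup\varphi_i$.

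**Theorem 1.** Suppose that $g_{k\to i}\equiv1$ for $k\in V_i$ and that all other synapses are leaky. Suppose also that

$$W_{h\to i}<0\ \text{ for } h\in H,\qquad \sum_{k\in V_i}W_{k\to i}\ge0,\qquad (p^*)^{|H|}<(1-p^*)^{|K|+2}.\tag{2}$$

For Lebesgue almost every choice of the weights of the arrows not ending at $i$, every $j$ with a projected connection to $i$ satisfies the following.

1. **(Maximal sensitivity).** $\Delta_i(j)=\varphi_+-\varphi_-$.
2. **(Slow leakage).** If the functions $g_{k\to i}$ are replaced by $\mu_0^n$, then $\Delta_i(j)\to\varphi_+-\varphi_-$ as $\mu_0\uparrow1$.

For $|H|=|K|=1$, the last condition in (2) holds when $p^*\le0.3$. It weakens as $|H|$ grows.

We use the following facts from [15, Chapter 1] and [16, Chapter 4]. Consider functions $\psi$ of sequences $\omega=(\dots,\omega_{-1},\omega_0)$ over a finite alphabet that vary by $O(\mu^n)$ when the last $n$ symbols are fixed. Each has a pressure $\mathcal P(\psi)$ and a stationary ergodic law $\nu_\psi$ such that, uniformly in $t$ and $\omega$,

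$$\nu_\psi(\omega_1,\dots,\omega_t)=\exp\Bigl\{\sum_{s=1}^t\psi(\omega_{\le s})-t\mathcal P(\psi)+O(1)\Bigr\}.\tag{3}$$

The pressure is real analytic on the Banach space of these functions. Its derivative in a direction $f$ is $\nu_\psi(f)$. Its second derivative in that direction is positive unless $f$ is cohomologous to a constant.

*Proof of Theorem 1.* Set

$$A=-\sum_{h\in H}W_{h\to i},\qquad B=\sum_{k\in K}W_{k\to i},\qquad \kappa=\log\frac{1-\varphi_-}{1-\varphi_+}.$$

Then $B\ge A>0$ and $\kappa>0$. Let $\omega_t$ be the configuration of the unrecorded neurons. Put $f(\omega_0)=-\sum_{h\in H}W_{h\to i}\,\omega_0(h)\in[0,A]$ and $S_t=\sum_{s=1}^tf(\omega_s)$.

**Step 1: constant recorded activity.** For $y,z\in\{0,1\}$, give the recorded neurons constant values: $0$ for $i$, $y$ for those in $K$, $z$ for $j$, and $1$ for the others. Let $\psi_{yz}(\omega)$ be the sum of the logarithms of the transition probabilities at time $0$ of all neurons except $i$.

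Only leaky synapses enter $\psi_{yz}$. It therefore lies in the Banach space above and depends analytically on their weights. Let $\nu_{yz}^\theta$ be the law associated with $\psi_{yz}+\theta f$, and put

$$\Lambda_{yz}(\theta)=\mathcal P(\psi_{yz}+\theta f)-\mathcal P(\psi_{yz}).$$

By (3),

$$\nu^\theta_{yz}(\omega_1^t)=\nu^0_{yz}(\omega_1^t)\exp\{\theta S_t-t\Lambda_{yz}(\theta)+O(1)\}.\tag{4}$$

We have $\Lambda_{yz}'=\nu^\theta_{yz}(f)>0$. Also $\Lambda_{yz}''>0$, because $f$ takes different values on two constant sequences. Moreover, for $\theta\ge0$,

$$\theta A-C\le\Lambda_{yz}(\theta)\le\sum_{h\in H}\log\bigl(1+p^*e^{-\theta W_{h\to i}}\bigr)-(|K|+1)\log(1-p^*).\tag{5}$$

For the lower bound, keep only the trajectory in which all unrecorded neurons always spike. For the upper bound, the factors of the unrecorded neurons form a probability law with spike probabilities at most $p^*$. Each silent recorded neuron other than $i$ contributes a factor in $[1-p^*,1]$ per step, and there are at most $|K|+1$ of them. A neuron that always spikes contributes a constant, by the reset.

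**Step 2: the critical excitation.** For $0\le x\le A/B$, define

$$\Lambda_z(x,\theta)=x\Lambda_{1z}(\theta)+(1-x)\Lambda_{0z}(\theta),\qquad J_z(x)=\sup_{\theta\ge0}\{\theta Bx-\Lambda_z(x,\theta)\}.$$

The function $J_z$ is convex, lower semicontinuous and, by (5), finite. Hence it is continuous. We have $J_z(0)=0$, while (5) and (2) give

$$J_z(A/B)\ge-|H|\log p^*+(|K|+1)\log(1-p^*)>-\log(1-p^*)\ge\kappa.$$

So there is a unique $x_z\in(0,A/B)$ with $J_z(x_z)=\kappa$. We have $J_z<\kappa$ to its left and $J_z>\kappa$ to its right.

At $x_z$ the supremum is attained at a unique $\theta_z>0$, and convexity gives $J_z'(x_z)\ge\kappa/x_z>0$. By the implicit function theorem, applied first to the maximizer and then to $J_z=\kappa$, the number $x_z$ is analytic in the weights of the arrows not ending at $i$.

**Step 3: $x_0\ne x_1$ for almost all weights.** By analyticity, one example suffices. Take a simple path $j=h_0\to h_1\to\dots\to h_d$ through unrecorded neurons, stopped at its first vertex in $H$. Call its weights $W_1,\dots,W_d$, and set all other free weights to zero. Then $\nu^\theta_{yz}$ and $\Lambda_{yz}$ do not depend on $y$.

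Let $r_m(z)$ be the spiking rate of $h_m$ under $\nu^0_{yz}$, with $r_0(z)=z$. Write $q,\varphi$ for the parameters of $h_m$, and $g$ for the leakage of the path arrow entering it. By (1), at $W_m=0$,

$$r_m(z)=q,\qquad \frac{\partial r_m(z)}{\partial W_m}=r_{m-1}(z)\,\varphi'(0)\sum_{n\ge0}g(n)(1-q)^{n+1}.$$

We can therefore choose $W_1,\dots,W_{d-1}$ in turn so that $r_{d-1}(0)\ne r_{d-1}(1)$.

At $W_d=0$, the neurons of $H$ are Bernoulli sequences, independent of each other and of the rest, under every $\nu^\theta_{yz}$. Hence $J_0=J_1$, $x_0=x_1$ and $\theta_0=\theta_1$. For this value of $\theta$, neuron $h_d$ has a rate $\tilde q>q$ that does not depend on $z$. Differentiating the pressure gives

$$\frac{\partial\Lambda_{yz}(\theta)}{\partial W_d}=r_{d-1}(z)\,\frac{\varphi'(0)(\tilde q-q)}{q(1-q)}\sum_{n\ge0}g(n)(1-\tilde q)^{n+1}.$$

The derivative of $x_z$ is this quantity divided by $J_z'(x_z)$. It differs for $z=0$ and $z=1$, so $x_0\neq x_1$ for small $W_d\ne0$.

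**Step 4: two local pasts.** Fix weights with $x_0\ne x_1$, and fix $x$ strictly between these numbers. Let $L=N^2$, $m=\lfloor\epsilon L\rfloor$ and $\ell=L+2m$, where $N\to\infty$ and $\epsilon>0$ is chosen in Step 5.

Divide $\{1,\dots,L\}$ into $N$ periods of length $N$. In each, put $y_t=1$ on a first block of $\lfloor xN\rfloor$ steps and $y_t=0$ on the remaining block. Put $y_t=0$ on the final block $(L,\ell]$.

In the local past $w^z$, the neurons of $K$ follow $(y_t)$, neuron $j$ is constantly $z$, and the other recorded neurons always spike. Thus $w^0\sim_jw^1$. On $\mathcal E(w^z)$, the potential of $i$ is

$$U_t=B\sum_{s=1}^ty_s-S_t.$$

Let $\nu$ be the law under which the blocks are independent, with laws $\nu^0_{yz}$. Put

$$\pi_t=\frac{1-\varphi_i(U_t)}{1-\varphi_-}\in[e^{-\kappa},1],\qquad Q(\omega)=\frac{1}{\mathcal Z}\,\nu(\omega)\prod_{t=1}^{\ell-1}\pi_t,$$

where $\mathcal Z$ normalizes $Q$.

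At distance $n$ from the start of a block, the true log transition probability of the neurons other than $i$ differs from $\psi_{yz}$ by $O(\mu^n)$, whatever the earlier past. There are $O(N)$ blocks. By (3), the law of $\omega_1^\ell$ given $\mathcal E(w^z)$ is therefore within a factor $e^{O(N)}=e^{o(L)}$ of $Q$. So an event whose $Q$-probability is exponentially small in $L$ has vanishing conditional probability.

**Step 5: if $x>x_z$, then $p(w^z)\to\varphi_+$.** Choose $\theta>0$ and $c>0$ with $\theta Bx-\Lambda_z(x,\theta)=\kappa+c$. Since $U_\ell\ge U_L-2Am$, Chernoff's bound and (4) give, for each fixed $M$,

$$\nu(U_\ell\le M)\le\exp\{-(\kappa+c)L+2A\theta m+o(L)\}.$$

Also $\mathcal Z\ge e^{-\kappa\ell}$. Fix $\epsilon<c/(2A\theta+2\kappa)$. Then $Q(U_\ell\le M)$ is exponentially small. The claim follows from $p(w^z)=\mathbb E[\varphi_i(U_\ell)\mid\mathcal E(w^z)]$.

**Step 6: if $x<x_z$, then $p(w^z)\to\varphi_-$.** Since $Bx<A$, the supremum defining $J_z(x)<\kappa$ is attained. Taking $\theta$ slightly larger than the maximizer, we obtain

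$$\partial_\theta\Lambda_z(x,\theta)>Bx,\qquad \chi:=\theta\,\partial_\theta\Lambda_z(x,\theta)-\Lambda_z(x,\theta)\in(0,\kappa).$$

Fix $M\ge0$ such that $\pi_t\le e^{-\chi}$ whenever $U_t>M$. We claim that, uniformly in $t<\ell$ and in $\omega_1^t$ with $U_t\le M$,

$$\mathbb E_\nu\Bigl[\prod_{t<s<\ell}\pi_s\Bigm|\omega_1^t\Bigr]\ge\exp\{-\chi(L-t)_+-o(L)\}.\tag{6}$$

To prove this, continue the trajectory after $t$ with independent pieces, one for each remaining block or part of a block. Use the laws $\nu^\theta_{yz}$ up to time $L$, and $\nu^0_{0z}$ afterwards. By (3) and (4), this continuation has relative entropy $\chi(L-t)_++O(N)$ with respect to $\nu(\cdot\mid\omega_1^t)$.

Under the continuation, $\mathbb EU_s\le M-c_1(s-t)+O(N)$, where

$$c_1=\min\{\partial_\theta\Lambda_z(x,\theta)-Bx,\ \Lambda_{0z}'(0)\}>0.$$

The ergodic theorem, applied to each piece, gives $\mathbb E|U_s-\mathbb EU_s|=o(L)$ uniformly in $s$ and $t$. So for each $\epsilon'>0$, $U_s\to-\infty$ in probability, uniformly over $s\ge t+\epsilon'L$. It follows that $\mathbb E\sum_{t<s<\ell}\log\pi_s=o(L)$. Jensen's inequality now gives (6).

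Put $\mathcal Z_t=\mathbb E_\nu[\prod_{s\le t}\pi_s;\,U_t\le M]$. By (6), $\mathcal Z\ge \mathcal Z_t\,e^{-\chi(L-t)_+-o(L)}$.

The potential starts at $0$ and is nonincreasing after $L$. So on $\{U_{L+m}>M\}$, the last time $t\le L+m$ with $U_t\le M$ exists and is less than $L$. Between that time and $L+m$, every factor $\pi_s$ is at most $e^{-\chi}$. Hence

$$Q(U_{L+m}>M)\le\sum_{t<L}\frac{\mathcal Z_t\,e^{-\chi(L+m-t)}}{\mathcal Z}\le e^{-\chi m+o(L)}.$$

If $U_{L+m}\le M$ and $U_\ell\ge-M'$, then $S_\ell-S_{L+m}\le M+M'$. For fixed $M'$, this has $\nu$-probability $O(e^{m\Lambda_{0z}(-1)})$ given $\omega_1^{L+m}$, by (3) and (4). Using (6) at $t=L+m$,

$$Q(U_{L+m}\le M,\ U_\ell\ge-M')\le e^{m\Lambda_{0z}(-1)+o(L)}.$$

Since $\Lambda_{0z}(-1)<0$, both bounds are exponentially small. Thus $U_\ell\to-\infty$ in conditional probability, and $p(w^z)\to\varphi_-$.

One value of $z$ falls under Step 5 and the other under Step 6. This proves item 1.

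For item 2, the coupling approximates stationary cylinder probabilities by finite-time ones, uniformly in $\mu_0$. So each $p(w)$ is continuous in $\mu_0\in(0,1]$, and $\Delta_i(j)$ is lower semicontinuous. Since it never exceeds $\varphi_+-\varphi_-$, item 2 follows from item 1. ∎

### A.4. The connections with positive sensitivity

Here we write $\varphi_k(u)=\phi_k(u+\beta_k)$, with $\phi_k$ fixed, and treat the resting levels $\beta_k$ as parameters.

**Theorem 2.** Suppose that all synapses are leaky and that $V_k\ne\emptyset$ for every $k$. For Lebesgue almost every $(W,\beta)\in\mathbb R^E\times\mathbb R^I$, and for all $F$ and $i\in F$,

$$\{j:\Delta_i(j)>0\}=\begin{cases}V_i&\text{if }V_i\subset F,\\ (C_i\cap F)\setminus\{i\}&\text{otherwise.}\end{cases}$$

Every such $j$ is already detected by local pasts of length one.

*Proof.* If $V_i\subset F$, then $U_\ell(i)$ is determined by $w$, and the claim follows from strict monotonicity of $\varphi_i$. Distinct components of $\mathrm{An}(F)$ evolve independently, so $\Delta_i(j)=0$ for $j\notin C_i$. It remains to treat the case $H=V_i\setminus F\neq\emptyset$ and $j\in(C_i\cap F)\setminus\{i\}$.

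**Step 1: analyticity.** Take as state the history since all neurons last spiked together, and let $\mathbf 1$ be the point mass at such a spike. Potentials are bounded. So near any real parameter the transition kernel extends analytically to a complex kernel with row sums $1$, within $\delta/2$ of the real kernel in total variation norm.

Subtracting $\delta\mathbf 1$ from each row leaves a kernel $R$ of norm at most $1-\delta/2$. Starting from $\mathbf 1$, the law after $N$ steps is $\delta\sum_{n<N}\mathbf 1R^n+\mathbf 1R^N$, which converges uniformly on the complex neighborhood. Hence stationary cylinder probabilities are analytic in $(W,\beta)$. Their derivatives are the limits of those for the chain started from $\mathbf 1$ at time $-N$.

It now suffices to find one parameter, with zero weights allowed, and $w\sim_jv$ of length one with $p(w)\ne p(v)$. If $j\in V_i$, keep only the arrow $j\to i$. Assume from now on that $j\notin V_i$.

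**Step 2: reduction to one hidden input.** Delete all arrows from $H$ to $i$, and let $G$ be the component of $j$ in the new set $\mathrm{An}(F)$. We choose $h\in H$ as follows.

- If $i\in G$, take any $h\in H$.
- Otherwise, some arrow of $C_i$ joins $G$ to a vertex $k\notin G$. If it is a deleted arrow, take its origin, which lies in $G$.
- If it is not deleted, then $k$ lost all its directed paths to $F$ in the deletion. It therefore still has a directed path to some $h\in H$, and we take this $h$.

Restore only the arrow $h\to i$. In each case, $h$ and $j$ now lie in the same component $C$ of $\mathrm{An}(F)$.

Let $O=F\cup\{h\}$. Put $\tau_i=-1$, $\tau_k=0$ for $k\ne i$, and $Y_k=X_{\tau_k}(k)$. Given a spike of $i$ at time $-1$, the variable $X_0(i)$ is independent of the other variables at time $0$. So for $w$ of length one,

$$p(w)=\varphi_i(b)+\bigl[\varphi_i(b+W_{h\to i}g_{h\to i}(0))-\varphi_i(b)\bigr]\,\mathbb P(Y_h=1\mid Y_i=1,\ Y_{F\setminus\{i\}}=w),$$

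where the recorded input $b$ does not depend on $w(j)$.

Let $Z(y)=\mathbb P(Y_O=y)$, and let $\nabla_k$ denote the difference between $y_k=1$ and $y_k=0$. It suffices to find a parameter and a $y$ with $y_i=1$ such that

$$\nabla_h\nabla_j\log Z(y)\ne0.\tag{7}$$

Indeed, by continuity we may then also take $W_{h\to i}\neq0$.

If $h\to j$ and $j\to h$ are both arrows, keep only these, with positive weights. The variables $\varphi_h(U_{-1}(h))-q_h$ and $\varphi_j(U_{-1}(j))-q_j$ have positive means. Their product is zero, since at most one of the two neurons has spiked strictly after the other's last spike. Thus $\mathrm{Cov}(Y_h,Y_j)<0$. The pair is independent of all other neurons, so (7) holds. We exclude this case from now on.

**Step 3: a tree of synapses.** From each vertex of $C\setminus O$, choose the first arrow of a shortest directed path to $O$. These arrows form a forest. If $h$ has no incoming arrow in it, add one, and then do the same for $j$. This creates no cycle, since the only possible one is $h\rightleftarrows j$. Extend the forest to a spanning tree of $C$, ignoring orientations.

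Take the path from $h$ to $j$ in this tree. Call an interior vertex a *fork*, a *relay* or a *collider* according as zero, one or two of its path arrows point to it.

To each unrecorded collider, attach its chosen directed path to $O$. We call this a *tail*, and its interior vertices also count as relays. If the path arrow at $h$ or $j$ is outgoing, attach one incoming arrow of the spanning tree there. The attachments hang from distinct vertices of the path, so they are disjoint. Call the resulting tree $T$, and set all other weights to zero.

**Step 4: the leading coefficient.** Start the chain from $\mathbf 1$ at time $-N$. Consider neuron $k$ in isolation, replacing $W_eX_r(a)$ in (1) by a real variable $u_{e,r}$ for each arrow $e=(a\to k)$. Put

$$z_k(u,\eta)=\mathbb E_u\Bigl[\mathbf 1\{Y_k=y_k\}\exp\sum_s\eta_sX_s(k)\Bigr],$$

omitting the indicator if $k\notin O$.

Assign a time $s_e\in(-N,-1]$ to each arrow. Let $D_k$ be the product of $\partial/\partial u_{e,s_e}$ over the arrows entering $k$ and of $\partial/\partial\eta_{s_e}$ over those leaving $k$. Write $\partial_T=\prod_{e\in T}\partial/\partial W_e$. With all derivatives taken at zero,

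$$\partial_T\log Z=\sum_{(s_e)}\ \prod_{k\in T}D_k\log z_k.\tag{8}$$

To see this, note that the law of the trajectories is the product of the single-neuron laws evaluated at $u_{e,r}=W_eX_r(a)$. Hence $\partial_{T'}Z/Z=\sum_{(s_e)}\prod_kD_kz_k/z_k$ for every $T'\subset T$, with $D_k$ restricted to $T'$.

Expand each $D_kz_k/z_k$ as a sum, over partitions of the arrows at $k$, of products of derivatives of $\log z_k$. Since $T'$ has no cycle, choosing a partition at every vertex is the same as partitioning $T'$ into subtrees. The resulting identities are the moment–cumulant relations. They determine the derivatives of $\log Z$ and give (8).

**Step 5: the factors in (8).** Fix $k$ and write $\varphi=\varphi_k$, $q=q_k$, $\rho=1-q$, $\tau=\tau_k$ and $X_t=X_t(k)$. At $u=0$, the $X_t$ are independent Bernoulli$(q)$ variables. Let $R_{r,t}=\prod_{r\le s<t}(1-X_s)$.

For an incoming arrow with time $r$ and leakage $g$, the derivative of the log likelihood is

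$$\sigma=\frac{\varphi'(0)}{q\rho}\sum_{r<t\le0}g(t-1-r)R_{r,t}(X_t-q).$$

Put $\alpha(n)=\varphi'(0)g(n-1)\rho^n$ for $n\ge1$, and $\alpha(n)=0$ otherwise. Taking covariances with $\sigma$ gives $\partial_u\mathbb EX_t=\alpha(t-r)$ and, for $s<\tau$,

$$\partial_u\mathbb E[X_s\mid X_\tau=y_k]=\alpha(s-r)-\frac{y_k-q}{\rho}\,\alpha(\tau-r)\mathbf 1\{r\le s\}.\tag{9}$$

Only the terms $t=s$ and $t=\tau$ of $\sigma$ contribute to (9).

At each collider, choose $\beta_k$ so that $\varphi''(0)=0$. This is possible because $\phi_k$ is bounded. Mark the quantities of the second incoming arrow with a tilde. The derivative $\gamma(t)=\partial_u\partial_{\tilde u}\mathbb EX_t$ vanishes unless $r,\tilde r<t$, and then

$$\gamma(t)=\varphi'(0)\bigl[g(t-1-r)\,\mathbb E(R_{r,t}\tilde\sigma)+\tilde g(t-1-\tilde r)\,\mathbb E(R_{\tilde r,t}\sigma)\bigr].$$

Here

$$\mathbb E(R_{r,t}\tilde\sigma)=-\varphi'(0)\,\rho^{\,t-1-\min(r,\tilde r)}\sum_{t'=\max(r,\tilde r+1)}^{t-1}\tilde g(t'-1-\tilde r),$$

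and symmetrically for the other term. So $\gamma(t)\le0$, with strict inequality if $r,\tilde r\le t-2$.

Now apply $\nabla_h\nabla_j$ to (8). Average $y_k$ against the Bernoulli$(q_k)$ law at each recorded relay other than $i$, and set every remaining $y_k$ to $1$. Call the result $\Gamma$. With incoming times $r,\tilde r$ and outgoing times $s,\tilde s$, its factors are as follows.

| Vertex | Factor |
|---|---|
| $h$ or $j$, with no outgoing arrow | $\alpha(-r)/(q\rho)$ |
| $h$ or $j$, with an outgoing arrow | $-\alpha(-r)\mathbf 1\{r\le s\}/\rho$ |
| origin of an arrow attached to $h$ or $j$ | $q$ if $s<\tau$, and $1$ if $s=\tau$ |
| fork | $q\rho\,\mathbf 1\{s=\tilde s<\tau\}$ |
| relay other than $i$ | $\alpha(s-r)$ |
| end of a tail | $\alpha(\tau-r)/q$ |
| unrecorded collider | $\gamma(s)$ |
| recorded collider | $\gamma(\tau)/q-\alpha(\tau-r)\tilde\alpha(\tau-\tilde r)/q^2$ |
| $i$, if it is a relay | $[\alpha(s-r)-\alpha(-1-r)]\mathbf 1\{r\le s\le-2\}$ |

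Each factor decays exponentially in the diameter of its set of times, where we add the time $0$ to this set for $h$ and $j$. The sum therefore converges absolutely. By Step 1 we may let $N\to\infty$. If the limit $\Gamma$ is nonzero, then (7) follows.

**Step 6: no cancellation.** Suppose first that $i$ is not a relay. Then each factor has a constant sign, so one nonzero term suffices. Give the vertices times $t_k\le-3$ that increase by $2$ along every arrow, which is possible on a tree. Give each arrow the time of its origin. All factors are then nonzero.

Suppose next that $i$ is a relay. Summing over the two subtrees on either side of $i$ gives sequences $c(r)$ and $\tilde c(s)$. They have constant signs and do not depend on $\beta_i$. They are summable, because each subtree contains $h$ or $j$. The same assignment of times, with no increase along the arrow entering $i$, shows that $c(s)\tilde c(s)\ne0$ for some $s\le-3$.

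With $\rho=1-\phi_i(\beta_i)$, we have $\Gamma=\varphi_i'(0)\sum_{n\ge1}g(n-1)\rho^n\,\Gamma_n$, where

$$\Gamma_n=\sum_{r\le s\le-2}c(r)\tilde c(s)\bigl[\mathbf 1\{s-r=n\}-\mathbf 1\{-1-r=n\}\bigr].$$

Summing over $n$ cancels every term with $r<s$, so

$$\sum_{n\ge1}\Gamma_n=-\sum_{s\le-2}c(s)\tilde c(s)\ne0.$$

The power series in $\rho$ is therefore not identically zero. As $\beta_i$ varies, $\rho$ covers an interval, so $\Gamma\ne0$ for some $\beta_i$. This proves (7).

For each of the finitely many triples $(F,i,j)$, the exceptional parameters thus lie in the zero set of a nonzero analytic function. Their union is a null set. ∎

**Corollary 1.** In the setting of Theorem 2, suppose that the network is strongly connected, and let $2\le m\le|F|$. For almost every $(W,\beta)$, the procedure on subsets of size $m$ with threshold $n^{-\xi/2}$ converges almost surely. Its limit for neuron $i$ is $V_i$ if $V_i\subset F$ and $|V_i|\le m-2$, and $F\setminus\{i\}$ otherwise.

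*Proof.* For every recorded subset, $C_i=I$. By Proposition 1 and Theorem 2, a neuron of $V_i\cap F$ is always kept. Any other $j$ is rejected exactly when some $m$-subset of $F$ contains $V_i\cup\{i,j\}$. ∎
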